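# The Price of CVaR in Chance-Constrained Bin Packing with Independent Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the chance constraints of a bin packing model by conditional value at risk (CVaR) constraints has been observed to cost about one extra bin. We determine the worst-case cost. Suppose that the bins are identical, the item sizes are independent and at most $1/k$ of the capacity for an integer $k\ge1$, and each bin may overflow with probability $\varepsilon\le1/2$. The asymptotic worst-case ratio between the CVaR optimum and the true optimum is then
$$\big(1+O(k^{-1/2})\big)\,\varepsilon^{-1/(k(k+1))},$$
uniformly in $k$ and $\varepsilon$. The same formula holds for the more conservative Bernstein approximation. For every fixed $k$ we find the exact leading constant for CVaR as $\varepsilon\to0$; for $k=1$ the ratio is asymptotic to $\sqrt{8/\varepsilon}$. Under the same assumptions, two modeling details change the answer. For integer data, adding half a unit to the capacity is safe and bounds the CVaR ratio independently of $\varepsilon$. Sharing one CVaR threshold variable among all bins makes the ratio infinite for $k=1$, but preserves its order for $k\ge2$.

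*Key words:* chance constraints, bin packing, conditional value at risk, Bernstein approximation, worst-case analysis

## 1. Introduction

In chance-constrained bin packing, items of random size are assigned to as few bins as possible, and each bin may overflow only with a prescribed probability. Wang et al. (2021) solve this problem exactly in an application where the items are surgeries and the bins are operating rooms. They also solve its CVaR approximation, which typically opens six rooms where five suffice. This observation is consistent with an additive loss, a constant-factor loss, or a loss that grows with the required reliability. We ask which of these occurs in the worst case, and how the answer depends on the size of the items.

Sections 1.1 and 1.2 review the closest work on safe approximations and on stochastic bin packing.

### 1.1. Literature Review on Safe Approximations

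The CVaR approximation rests on the formula of Rockafellar and Uryasev (2000). Nemirovski and Shapiro (2006) showed that it is the tightest approximation obtained from a convex majorant of the indicator function. They also developed the Bernstein approximation, which uses an exponential majorant.

Ahmed and Xie (2018) study the quality of approximations under finite distributions. Jiang and Chen (2026) show that scaling the scenarios can make CVaR exact, although finding the best scaling is NP-hard. Blanchet et al. (2024) and Deo and Murthy (2025) analyze continuous programs with a fixed distribution as $\varepsilon\to0$. Under their regularity assumptions, CVaR has negligible relative loss for light tails and loses a constant factor for heavy tails. For the number of bins, we find a worst-case loss that is polynomial in $1/\varepsilon$, even though all sizes are bounded.

### 1.2. Literature Review on Stochastic Bin Packing

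With its exponential parameter fixed, the Bernstein constraint is the effective bandwidth rule (Kelly 1991). The closest work to ours is Kleinberg et al. (2000), who analyze effective bandwidths for on-off items, which take the value zero and one positive value. They obtain constant factors when the capacity or the overflow probability is relaxed. Without relaxation, they show that a rule based on one effective size per item loses a factor $\Omega(\varepsilon^{-1/2})$, and they give a different algorithm with a much smaller ratio. Kanas and Rzadca (2023) prove the same lower bound for Any-Fit algorithms. The order $\varepsilon^{-1/2}$ is therefore familiar for on-off items, and our lower bounds use the same kind of items.

Li and Yuan (2013) treat arbitrary independent discrete distributions, with an enlarged capacity. Cohen et al. (2019) give constant-factor algorithms for square-root surrogates of the chance constraint, measured against the optimum of the surrogate. We know of no earlier tight comparison between the CVaR optimum and the true number of bins.

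### 1.3. Contributions of this Paper

Assume identical bins, independent nonnegative sizes of at most $1/k$ of the capacity, and $\varepsilon\le1/2$. We call the asymptotic worst-case ratio of bin counts the *price* of an approximation, and put $\rho=\varepsilon^{-1/(k(k+1))}$.

- The prices of the CVaR and Bernstein approximations both lie between $\rho$ and $(1+O(k^{-1/2}))\rho$ (Theorem 1). They tend to one exactly when $k^2/\ln(1/\varepsilon)\to\infty$. The upper bound allows arbitrary distributions, relaxes neither the capacity nor $\varepsilon$, and is achieved by an online algorithm.
- If $\ln(1/\varepsilon)\le k$, one extra bin suffices whenever the true optimum is at most a small constant times $\sqrt k$ (Corollary 1).
- For fixed $k$ and $\varepsilon\to0$, the price of CVaR is $(c_k+o(1))\rho$ with an explicit constant $c_k$ (Theorem 2).
- For integer sizes and integer capacity $t$, the CVaR constraint with capacity $t+1/2$ is safe and has price at most $27(2t/k)^{1/(k+1)}$. The same change leaves the Bernstein price unbounded as $\varepsilon\to0$ when $k$ divides $t$ (Theorem 3).
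- The CVaR model as written by Wang et al. (2021) has one threshold variable for all bins. Its price is infinite for $k=1$ and $\Theta(\rho)$ for $k\ge2$ (Theorem 4).

### 1.4. Organization

Section 2 defines the models. Section 3 proves the uniform bounds, and Section 4 finds the exact constants. Section 5 treats the two variants of the CVaR model, whose proofs are in Appendix A. Section 6 concludes.

## 2. Model Formulations

Fix an integer $k\ge1$ and $\varepsilon\in(0,1/2]$. We scale the data so that **the capacity is $k$ and the sizes $\xi_i$ are independent random variables in $[0,1]$**. Put
$$L=\ln(1/\varepsilon),\qquad \ell=\frac{L}{k(k+1)},\qquad \rho=e^{\ell}.$$
For a set $B$ of items, let $S_B=\sum_{i\in B}\xi_i$ and $\Lambda_B(\theta)=\ln\mathbb Ee^{\theta S_B}=\sum_{i\in B}\Lambda_i(\theta)$. We call $B$ *feasible*, *CVaR-feasible* or *Bernstein-feasible* if it satisfies, respectively,
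$$\mathbb P\{S_B>k\}\le\varepsilon,\tag{1}$$
$$\mathrm{CVaR}_\varepsilon(S_B):=\min_{s\in\mathbb R}\big\{s+\varepsilon^{-1}\mathbb E(S_B-s)^+\big\}\le k,\tag{2}$$
$$\inf_{\theta>0}\frac{\Lambda_B(\theta)+L}{\theta}\le k.\tag{3}$$
It is standard that (3) implies (2) and that (2) implies (1) (Nemirovski and Shapiro 2006). Each property passes to subsets. Every set of at most $k$ items satisfies (3), as one sees by letting $\theta\to\infty$.

Let $\mathrm{OPT}\le\mathrm{OPT}_{\rm C}\le\mathrm{OPT}_{\rm B}$ be the least numbers of bins under (1), (2) and (3). The price of CVaR is
$$R_{\rm C}(k,\varepsilon)=\limsup_{m\to\infty}\ \sup\{\mathrm{OPT}_{\rm C}/\mathrm{OPT}:\ \mathrm{OPT}=m\},$$
where the supremum is over all finite instances. The Bernstein price $R_{\rm B}$ and the prices of later variants are defined in the same way.

Some restriction on dependence is necessary. If $n$ items all have size one on a common event of probability $\varepsilon$, and size zero otherwise, then $\mathrm{OPT}=1$ and $\mathrm{OPT}_{\rm C}=\lceil n/k\rceil$.

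Throughout, $d=(1+\sqrt{1+4k})/2$, so that $d^2=k+d$ and $\sqrt k<d\le\sqrt k+1$. Except where parameters are declared fixed, $O(\cdot)$ hides absolute constants.

## 3. Bounds that Are Uniform in the Risk Level

### 3.1. The Lower Bound

CVaR is the mean of the upper $\varepsilon$-tail. Hence, for integer-valued $S$,
$$\mathbb P\{S\ge k\}\ge\varepsilon\quad\Longrightarrow\quad \mathrm{CVaR}_\varepsilon(S)\ge k+\min\{1,\mathbb P\{S>k\}/\varepsilon\}.\tag{4}$$
Consider many identical Bernoulli items. If $a$ of them form a feasible set and at most $b$ fit in a CVaR-feasible set, then $R_{\rm C}\ge a/b$. Since a violation of (2) is a strict inequality, this bound persists when the sizes are scaled to be slightly below one.

**Proposition 1.** $R_{\rm C}(k,\varepsilon)\ge\rho$.

*Proof.* Let $F_j(x)=\mathbb P\{\mathrm{Poisson}(x)\ge j\}$, and define $\lambda$ by $F_k(\lambda)=\varepsilon$. The Poisson probabilities are log-concave, so their tails $F_j(\lambda)$ are log-concave in $j$. As $F_0=1$, we get $F_{k+1}(\lambda)\le\varepsilon^{(k+1)/k}$. The formula $F_{k+1}(x)=\int_0^xu^ke^{-u}du/k!$ then gives
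$$F_{k+1}(\rho\lambda)\le\rho^{k+1}F_{k+1}(\lambda)\le\varepsilon.$$

For $n>k$, choose $p$ with $\mathbb P\{\mathrm{Bin}(n,p)\ge k\}=\varepsilon$. By (4), a set of $n$ Bernoulli($p$) items is not CVaR-feasible. As $n\to\infty$ we have $np\to\lambda$. For any $0<\rho'<\rho$, the overflow probability of $\lfloor\rho'n\rfloor$ such items tends to $F_{k+1}(\rho'\lambda)<\varepsilon$. Hence $R_{\rm C}\ge\rho'$. □

### 3.2. A Reverse Chernoff Inequality

Fix a set $B$ and write $\Lambda=\Lambda_B$. The tilted measure $\mathbb Q_\theta$ has density $e^{\theta S_B-\Lambda(\theta)}$. Under it the sizes are still independent, and $S_B$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$.

**Lemma 1.** *For $\theta,s\ge0$ we have $0\le\Lambda''(\theta)\le\Lambda'(\theta)$ and*
$$\Lambda(\theta+s)\le\Lambda(\theta)+(e^s-1)\Lambda'(\theta),\tag{5}$$
$$(1-e^{-\theta})\Lambda'(\theta)\le\Lambda(\theta)\le\theta\Lambda'(\theta).\tag{6}$$
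*Moreover, $\Lambda(\theta)/\theta$ is nondecreasing and at least $\mathbb ES_B$.*

*Proof.* The variance of a variable in $[0,1]$ is at most its mean, which gives the first claim. So $\Lambda'$ is nondecreasing and $e^{-\theta}\Lambda'(\theta)$ is nonincreasing. The other claims follow by integration, using $\Lambda(0)=0$. □

The next lemma is the main tool. It changes measure at a first passage time, a device from sequential analysis (Siegmund 1976). We order the items so that most of $\Lambda(\theta)$ has been collected by that time.

**Lemma 2.** *Let $\alpha=(1-2/d)^+$. If $\theta\ge0$ and $\Lambda'(\theta)=d^2$, then*
$$\mathbb P\{S_B>k\}\ge\tfrac12\exp\big(\alpha\Lambda(\theta)-(k+1)\theta\big).$$

*Proof.* Discard the items that vanish almost surely. Number the others $1,\dots,n$ so that $\Lambda_i(\theta)/\Lambda_i'(\theta)$ is nonincreasing. Put
$$S_j=\sum_{i\le j}\xi_i,\qquad M_j=\sum_{i\le j}\Lambda_i'(\theta),\qquad K_j=\sum_{i\le j}\Lambda_i(\theta).$$
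The ordering gives $K_j\ge M_j\Lambda(\theta)/d^2$.

Let $\mathbb Q=\mathbb Q_\theta$, $A=\{S_n>k\}$ and $q=\mathbb Q(A)$. Under $\mathbb Q$, the sum $S_n$ has mean $k+d$ and variance at most $d^2$. Cantelli's inequality gives $q\ge1/2$.

Let $\tau$ be the first $j$ with $S_j>k$, and let $\tau=n$ outside $A$. Since $S_j-M_j$ is a $\mathbb Q$-martingale, optional stopping gives
$$\mathbb E_{\mathbb Q}[M_\tau;A]=\mathbb E_{\mathbb Q}[S_\tau;A]+\mathbb E_{\mathbb Q}[S_n-d^2;A^c].$$
The last term is the covariance of $S_n$ and $\mathbf 1_{A^c}$, so it is at least $-d\sqrt{q(1-q)}\ge-dq$. Thus $\mathbb E_{\mathbb Q}[M_\tau\mid A]\ge k-d=d^2-2d$. As $K_\tau\ge0$, it follows that $\mathbb E_{\mathbb Q}[K_\tau\mid A]\ge\alpha\Lambda(\theta)$.

The event $A\cap\{\tau=j\}$ depends only on the first $j$ items, and $S_\tau\le k+1$. By Jensen's inequality,
$$\mathbb P(A)=\mathbb E_{\mathbb Q}\big[e^{K_\tau-\theta S_\tau};A\big]\ge q\,e^{-(k+1)\theta}e^{\alpha\Lambda(\theta)}.\qquad\square$$

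**Lemma 3.** *Let $\bar\theta=(L-\ln2)/(k+1)$. If $B$ is feasible, then $\mathbb ES_B\le\Lambda'(\bar\theta)\le d^2$.*

*Proof.* Let $\mu=\mathbb ES_B=\Lambda'(0)$. If $\mu>d^2$, then $(\mu-k)^2>\mu\ge\operatorname{Var}S_B$. Cantelli's inequality would give $\mathbb P\{S_B\le k\}<1/2$, contrary to (1). So $\mu\le d^2$.

If $\Lambda'(\bar\theta)>d^2$, then $\Lambda'(\theta)=d^2$ for some $\theta\in[0,\bar\theta)$. Lemma 2 would give $\mathbb P\{S_B>k\}>\frac12e^{-(k+1)\bar\theta}=\varepsilon$. □

At $\theta=L/k+z$, the Bernstein inequality $\Lambda(\theta)+L\le k\theta$ reads $\Lambda(\theta)\le kz$. We now show that, for a suitable $z$, a feasible set exceeds this budget by a factor of at most about $\rho$.

**Proposition 2.** *For every feasible $B$ there is a $z\ge1/d$ with*
$$\Lambda(L/k+z)\le(1+O(1/d))\,\rho\,kz.$$

*Proof.* Suppose first that $\Lambda'<d^2$ on $[0,\infty)$. For $z\ge\max\{1/d,dL/k\}$ we have $\Lambda(L/k+z)\le d^2(1+1/d)z$. This suffices, because $d^2/k=d/(d-1)=1+O(1/d)$.

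Otherwise, by Lemma 3, there is a $\theta_c\ge0$ with $\Lambda'(\theta_c)=d^2$. Put $\Lambda_c=\Lambda(\theta_c)$ and $h=(\ln2)/(k+1)$. Lemma 2 and (1) give
$$\theta_c\ge k\ell-h+\frac{\alpha\Lambda_c}{k+1}.\tag{7}$$
Set $u=h+1/d$ and $z=\theta_c-k\ell+u$. By (7), $z\ge1/d$ and
$$kz\ge d-1+\frac{k\alpha}{k+1}\Lambda_c.\tag{8}$$
Since $L/k+z=\theta_c+\ell+u$, inequality (5) gives
$$\Lambda(L/k+z)\le\Lambda_c+d^2(\rho-1)+\rho d^2(e^u-1).\tag{9}$$

*Case $k\le5$.* By (6), $\Lambda_c\le d^2\theta_c\le d^2(k\ell+z)$. So the right side of (9) is $O(\rho+z)$, which is $O(\rho z)$ because $z\ge1/3$. As $d$ is bounded, this proves the claim.

*Case $k\ge6$.* Now $d\ge3$ and $\alpha=1-2/d\ge1/3$. From $e^{k\ell}-1\ge k(\rho-1)$ we obtain
$$\frac{\rho-1}{1-e^{-k\ell}}=\rho-1+\frac{\rho-1}{e^{k\ell}-1}\le\rho-1+\frac1k.$$
By (7) we have $k\ell\le\theta_c+h$, so (6) gives
$$d^2(1-e^{-k\ell})\le d^2(1-e^{-\theta_c})+d^2h\le\Lambda_c+d^2h.$$
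Multiplying these two bounds and substituting in (9) yields
$$\Lambda(L/k+z)\le(\rho+1/k)\Lambda_c+\rho d^2(h+e^u-1).$$
Here $h+e^u-1=1/d+O(d^{-2})$, so the right side is at most $(1+O(1/d))\rho(\Lambda_c+d)$. Finally, (8) gives $\Lambda_c+d\le(1+O(1/d))kz$. □

### 3.3. An Online Packing Algorithm

Let $z_j=d^{-1}(1+1/d)^j$ and $\theta_j=L/k+z_j$ for $j=0,\dots,J$, where $J$ is the first index with $z_J\ge dL/k$. Since $d^2/k\le3$, we have $J+1=O(\sqrt k\ln(2+L))$. Algorithm 1 lets each item choose its own parameter $\theta_j$ and then applies the classical Next Fit rule.

**Algorithm 1: Next Fit with Item-Dependent Parameters.** For each arriving item $i$:

1. Compute its weight $w_i=\min_j\Lambda_i(\theta_j)/(kz_j)$ and a minimizing index $j(i)$.
2. If $w_i>1/(k+1)$, put it in the current bin for heavy items. Close that bin when it holds $k$ items.
3. Otherwise, put it in the current bin of class $j(i)$ if the total weight there stays at most one. If it does not, close that bin and put the item in a new bin of this class.

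**Theorem 1.** *For all $k\ge1$ and $\varepsilon\le1/2$, Algorithm 1 produces a Bernstein-feasible packing with at most*
$$(1+O(k^{-1/2}))\,\rho\,\mathrm{OPT}+O\big(\sqrt k\ln(2+L)\big)$$
*bins. Consequently,*
$$\rho\le R_{\rm C}(k,\varepsilon)\le R_{\rm B}(k,\varepsilon)\le(1+O(k^{-1/2}))\,\rho.$$

*Proof.* A bin of heavy items holds at most $k$ items. A bin $G$ of class $j$ has $\Lambda_G(\theta_j)\le kz_j=k\theta_j-L$. Both satisfy (3). Every closed bin has weight above $k/(k+1)$, and at most $J+2$ bins remain open. It therefore suffices to show that each feasible $B$ has total weight at most $(1+O(1/d))\rho$.

Take $z$ from Proposition 2, and let $j\le J$ be the largest index with $z_j\le z$. We claim that
$$\frac{\Lambda_B(\theta_j)}{z_j}\le(1+1/d)\frac{\Lambda_B(L/k+z)}{z}.$$
If $j<J$, this follows from $z\le(1+1/d)z_j$. If $j=J$, it follows from $\theta_J\le(1+1/d)z_J$ and the monotonicity of $\Lambda_B(\theta)/\theta$. Since $\sum_{i\in B}w_i\le\Lambda_B(\theta_j)/(kz_j)$, the upper bound follows. The lower bound is Proposition 1. □

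The error term $k^{-1/2}$ has the right order. Fix $\varepsilon$ and take Bernoulli($1/2$) items. By the central limit theorem, the largest feasible and CVaR-feasible sets have $2k-(v+o(1))\sqrt{2k}$ and $2k-(v'+o(1))\sqrt{2k}$ items as $k\to\infty$. Here $v<v'$ are the upper $\varepsilon$-quantile and the CVaR of a standard normal variable.

**Corollary 1.** *There is an absolute constant $C$ such that, if $L\le k$,*
$$\mathrm{OPT}_{\rm C}\le\mathrm{OPT}_{\rm B}\le\mathrm{OPT}+\big\lceil C\cdot\mathrm{OPT}/\sqrt k\,\big\rceil.$$
*In particular, one extra bin suffices when also $\mathrm{OPT}\le\sqrt k/C$.*

*Proof.* If $k$ is bounded, so is $L$, and Theorem 1 gives the claim. Let $k$ be large. Since $\rho\le e^{1/(k+1)}$, Proposition 2 gives each bin $B$ of an optimal packing a parameter $\theta$ with $\Lambda_B(\theta)\le r(k\theta-L)$, where $1\le r=1+O(k^{-1/2})$.

Remove items from $B$ until their total mean reaches $(r-1)k$ or $B$ is empty. Because $\Lambda_i(\theta)\ge\theta\,\mathbb E\xi_i$, the remaining set satisfies (3). The removed piece has mean at most $(r-1)k+1=O(\sqrt k)$.

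By (5), any set $G$ of mean at most $k/7$ has $\Lambda_G(2)\le(e^2-1)k/7\le2k-L$, and so satisfies (3). Each new bin can therefore hold $\Omega(\sqrt k)$ removed pieces. □

## 4. The Exact Constant at Small Risk Levels

Define
$$\kappa_k=\inf_{m\ge k}\ m\binom{m+1}{k}^{-1/k},\qquad c_k=\frac{((k+1)!)^{1/(k+1)}}{\kappa_k},$$
where $m$ ranges over integers. The quantity $m^k/\binom{m+1}k$ equals $m/(m+1)$ for $k=1$ and $2m/(m+1)$ for $k=2$. For $k\ge3$ it exceeds $k!$, since $(m+1)(m-1)<m^2$, and it tends to $k!$. Hence
$$c_1=\sqrt8,\qquad c_2=\frac{6^{1/3}\sqrt3}{2}\approx1.574,\qquad c_k=\frac{((k+1)!)^{1/(k+1)}}{(k!)^{1/k}}\quad(k\ge3).$$

**Theorem 2.** *Fix $k$ and let $\varepsilon\to0$. Then $R_{\rm C}(k,\varepsilon)=(c_k+o(1))\rho$. Moreover, $\mathrm{OPT}_{\rm C}\le(c_k+o(1))\rho\,\mathrm{OPT}$ for every instance, where $o(1)$ depends only on $k$ and $\varepsilon$.*

*Proof.* Put $\lambda^*=((k+1)!\,\varepsilon)^{1/(k+1)}$.

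*Lower bound.* Fix $m\ge k$ and choose $p$ with $\mathbb P\{\mathrm{Bin}(m+1,p)\ge k\}=\varepsilon$. Then $p\sim\big(\varepsilon/\binom{m+1}k\big)^{1/k}$. By (4), a CVaR-feasible set holds at most $m$ Bernoulli($p$) items. By the union bound, $\lfloor\lambda^*/p\rfloor$ of them form a feasible set. Thus
$$R_{\rm C}\ge(1-o(1))\,((k+1)!)^{1/(k+1)}\,\frac1m\binom{m+1}{k}^{1/k}\rho.$$
Taking the supremum over $m$ gives $\liminf R_{\rm C}/\rho\ge c_k$.

*Upper bound.* Fix $\zeta\in(0,1)$ and a feasible set $B$. We split $B$ into CVaR-feasible sets, assuming that $\varepsilon$ is small in terms of $k$ and $\zeta$. Call item $i$ *long* in an outcome if $\xi_i>b:=k/(k+1)$. Let $p_i$ be the probability of this event, and let $N_G$ count the long items of a set $G$. Write $e_j$ for the $j$th elementary symmetric polynomial.

*Step 1: the total rate of long items.* Any $k+1$ long items cause an overflow, so $\mathbb P\{N_B\ge k+1\}\le\varepsilon$. With $H=\sqrt\rho$, we claim that
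$$\sum_{i\in B}\min\{p_i,\lambda^*/H\}\le\lambda:=(1+\zeta)\lambda^*.$$
If not, choose $0\le q_i\le\min\{p_i,\lambda^*/H\}$ with sum $\lambda$. Comparison with independent Bernoulli($q_i$) variables gives
$$\mathbb P\{N_B\ge k+1\}\ge e_{k+1}(q)\prod_i(1-q_i)\ge\frac{(\lambda-k\lambda^*/H)^{k+1}}{(k+1)!}(1-\lambda)>\varepsilon,$$
a contradiction. So at most $2H=o(\rho)$ items have $p_i>\lambda^*/H$. We give each of them its own bin. The other items have $\sum p_i\le\lambda$.

*Step 2: making all other ways to fill a bin negligible.* Put
$$\gamma=\frac1{(k+1)^2},\qquad\beta=\frac1{k+1},\qquad a=\frac{1+\gamma}{1+\beta/k}<1,\qquad s=a\ell.$$
Let $g(x)=\min\{x/b,1\}$. With $\bar\theta$ from Lemma 3, define
$$v_i=\ln\mathbb E\exp\big(\bar\theta\xi_i+sg(\xi_i)\big)\ge0.$$
Since $e^{sg(x)}\le1+e^sg(x)\le1+2e^sx$, we have $v_i\le\Lambda_i(\bar\theta)+2e^s\Lambda_i'(\bar\theta)$. By (6) and Lemma 3,
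$$\sum_{i\in B}v_i\le d^2(\bar\theta+2\rho^a)=o(\rho).$$
Give each remaining item with $v_i>1$ its own bin. Next Fit splits the rest into $o(\rho)$ groups, each with $\sum v_i\le1$.

Let $G$ be any subset of one group. Jensen's inequality gives $\mathbb ES_G\le1/\bar\theta$. If $N_G=j\le k-1$ and $S_G>k-\gamma$, then
$$T_G:=\sum_{i\in G}g(\xi_i)\ge j+\frac{k-\gamma-j}{b}\ge k-1+\frac{1-\gamma}b=k+\beta.$$
We now use the elementary inequality
$$x^+\le e^{\theta x-1}/\theta\qquad(x\in\mathbb R,\ \theta>0).\tag{10}$$
Our constants satisfy $\bar\theta(k-\gamma)+s(k+\beta)\ge L-\ln2$. Therefore
$$\mathbb E[(S_G-k+\gamma)^+;N_G<k]\le\frac1{\bar\theta}\,\mathbb E\,e^{\bar\theta(S_G-k+\gamma)-1+s(T_G-k-\beta)}\le\frac{2\varepsilon}{\bar\theta}.$$

For any $k$-element set $D\subseteq G$, we have $(S_G-k+\gamma)^+\le\gamma+S_{G\setminus D}$. Summing over the events that all items of $D$ are long, and using independence, gives
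$$\mathbb E[(S_G-k+\gamma)^+;N_G\ge k]\le e_k(p_G)(\gamma+1/\bar\theta),$$
where $p_G=(p_i)_{i\in G}$. Since $\bar\theta\to\infty$, these two bounds add up to at most $\gamma\varepsilon$ when $e_k(p_G)\le(1-\zeta)\varepsilon$. Evaluating (2) at the threshold $k-\gamma$, we conclude that
$$e_k(p_G)\le(1-\zeta)\varepsilon\quad\Longrightarrow\quad G\text{ is CVaR-feasible}.\tag{11}$$

*Step 3: cutting the groups into bins.* Sort each group by nonincreasing $p_i$, and cut it greedily into maximal consecutive CVaR-feasible blocks. Consider a block that is not the last of its group. It has $m\ge k$ items; let $P$ be the sum of their $p_i$.

Adding the next item gives a set $G$ that is not CVaR-feasible and whose average $p_i$ is at most $P/m$. By (11) and Maclaurin's inequality,
$$(1-\zeta)\varepsilon<e_k(p_G)\le\binom{m+1}k(P/m)^k.$$
Thus $P\ge\kappa_k((1-\zeta)\varepsilon)^{1/k}$. The singletons and the last blocks number $o(\rho)$. So the total number of sets is at most
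$$\frac{(1+\zeta)\lambda^*}{\kappa_k((1-\zeta)\varepsilon)^{1/k}}+o(\rho)=\left(\frac{1+\zeta}{(1-\zeta)^{1/k}}\,c_k+o(1)\right)\rho.$$
Apply this to each bin of an optimal packing, and let $\zeta\to0$. □

## 5. Two Variants of the CVaR Formulation

### 5.1. Slack in the Capacity

In the extremal instances of Theorem 2, CVaR is penalized for outcomes that fill the bin exactly. A little slack removes the dependence on $\varepsilon$ for all instances, and it separates CVaR from the Bernstein approximation.

**Theorem 3.** *Let $0<\delta<1$, and replace the right sides of (2) and (3) by $k+\delta$, keeping (1) unchanged.*

*(a) For every $\varepsilon\le1/2$, each feasible set splits into at most $27\,\delta^{-1/(k+1)}$ sets that satisfy the modified CVaR constraint.*

*(b) For fixed $k$ and $\delta$ and as $\varepsilon\to0$, the price of the modified CVaR constraint has lower limit at least $\delta^{-1/(k+1)}$. The price of the modified Bernstein constraint tends to infinity.*

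*Proof.* See Appendix A.1. □

For integer data this slack is free. In the original units, let the capacity be an integer $t\ge k$, and let the sizes be integers of at most $t/k$. Then $\mathrm{CVaR}_\varepsilon(S_B)\le t+1/2$ still implies $\mathbb P\{S_B>t\}\le\varepsilon$. Jiang and Chen (2026) use a similar perturbation of discrete constraints for a different purpose.

Part (a) with $\delta=k/(2t)$ shows that this safe model needs at most $27(2t/k)^{1/(k+1)}\,\mathrm{OPT}$ bins. The instances in part (b) have integer data whenever $k$ divides $t$.

### 5.2. One Threshold Variable for All Bins

In (2), each bin chooses its own threshold. Formulation (26) of Wang et al. (2021), as written, has a single variable $\eta$ for all bins. With $\gamma=-\eta$, it requires one $\gamma\ge0$ such that
$$\mathbb E(S_B-k+\gamma)^+\le\varepsilon\gamma\qquad\text{for every bin }B.\tag{12}$$

**Theorem 4.** *Let $\varepsilon\le1/2$. For $k=1$, the price of (12) is infinite, even when all sizes are strictly below the capacity. For $k\ge2$, it lies between $\rho$ and $(1+O(k^{-1/2}\ln k))\rho$.*

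*Proof.* See Appendix A.2. □

## 6. Concluding Remarks

For independent items of at most $1/k$ of the capacity, the price of CVaR grows as a power of $1/\varepsilon$, with exponents $1/2,1/6,1/12,\dots$ for $k=1,2,3,\dots$. In the worst case, CVaR improves on the Bernstein approximation only by a factor $1+O(k^{-1/2})$. The analysis suggests two inexpensive changes to a CVaR model: give each bin its own threshold variable, and add half a unit to the capacity when the data are integers.

These are worst-case results, and we report no computations. They concern product distributions, which the empirical distribution of a scenario sample generally is not. The surgeries in Wang et al. (2021) are also too long, relative to a shift, for Corollary 1 to apply. Explaining their one-room gap would require an analysis specific to those distributions.

## Appendix A: Proofs

### A.1. Proof of Theorem 3

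**(a)** Let $\psi$ be the piecewise linear interpolation of $n\mapsto\binom n{k+1}$ on $[0,\infty)$. It is convex, vanishes on $[0,k]$, and satisfies $(x-k)^+\le\psi(x)\le2^x$. Put $\Phi(G)=\mathbb E\psi(S_G)$. If $\Phi(G)\le\delta\varepsilon$, then the threshold $k$ in (2) gives $\mathrm{CVaR}_\varepsilon(S_G)\le k+\delta$.

*Initial value.* Let $B$ be feasible, and condition on the first index at which its partial sum exceeds $k$. That partial sum is at most $k+1$, and the later items are independent of the conditioning. Using $2^x\le1+x$ on $[0,1]$, we get
$$\Phi(B)\le\varepsilon\,2^{k+1}\,\mathbb E2^{S_B}\le\varepsilon\,2^{k+1}e^{\mathbb ES_B}\le9^{k+1}\varepsilon.\tag{13}$$
The last step uses $\mathbb ES_B\le d^2\le\frac32(k+1)$, from Lemma 3, and $2e^{3/2}<9$.

*Halving.* Let $\sigma_i$ be independent fair bits. We claim that, for $x\in[0,1]^n$,
$$\mathbb E\psi\Big(\sum_i\sigma_ix_i\Big)\le2^{-(k+1)}\psi\Big(\sum_ix_i\Big).\tag{14}$$
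Write $\sum x_i=m+f$ with $m$ an integer and $0\le f<1$. The left side is convex in $x$. For this value of the sum, it is therefore largest at a vertex, which has $m$ ones and at most one further nonzero coordinate, equal to $f$. By convexity in that coordinate, it is at most
$$(1-f)\,\mathbb E\psi(\mathrm{Bin}(m,\tfrac12))+f\,\mathbb E\psi(\mathrm{Bin}(m+1,\tfrac12)).$$
Since $\mathbb E\psi(\mathrm{Bin}(m,\frac12))=2^{-(k+1)}\binom m{k+1}$, this proves (14).

Apply (14) to both sides of a uniformly random bipartition of a set $G$, and average over the sizes. It follows that some bipartition $G_1,G_2$ has $\Phi(G_1)+\Phi(G_2)\le2^{-k}\Phi(G)$.

*Counting.* Let $y(G)=(\Phi(G)/(\delta\varepsilon))^{1/(k+1)}$, and call $G$ *good* if $y(G)\le1$. We show by induction on $|G|$ that a set with $y=y(G)>1$ splits into at most $3y$ good sets.

Take the bipartition above, with values $y_1\ge y_2$. The power mean inequality gives $y_1+y_2\le y$ and $y_1^2+y_2^2\le y^2/2$. In particular, both parts are proper subsets of $G$.

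- If $y_2>1$, induction gives at most $3y_1+3y_2\le3y$ sets.
- If $y_1>1\ge y_2$, it gives at most $3y_1+1\le4y_1\le4y/\sqrt2<3y$ sets.
- If $y_1\le1$, two sets suffice.

By (13), $y(B)\le9\delta^{-1/(k+1)}$, which proves (a).

**(b)** Take Bernoulli($\varepsilon$) items. For fixed $c>0$, let $S$ be the sum of $n=\lfloor c\lambda^*/\varepsilon\rfloor$ of them, with $\lambda^*$ as in Section 4. For $c=1$ this set is feasible, by the union bound. As $\varepsilon\to0$, we have $n\to\infty$ and
$$\mathbb P\{S=k+1\}\sim c^{k+1}\varepsilon,\qquad\mathbb P\{S=k\}/\varepsilon\to\infty.$$
If $c^{k+1}>\delta$, then (4) gives $\mathrm{CVaR}_\varepsilon(S)>k+\delta$ for small $\varepsilon$. The price is then at least $1/c-o(1)$, which proves the first claim.

For any $c>0$ and all small $\varepsilon$, the weighted arithmetic-geometric mean inequality gives
$$\mathbb Ee^{\theta(S-k-\delta)}\ge\mathbb P\{S=k\}^{1-\delta}\,\mathbb P\{S=k+1\}^{\delta}>\varepsilon\qquad\text{for all }\theta>0.$$
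So the quotient in (3) exceeds $k+\delta$ at every $\theta$. Its limits at zero and infinity are $\infty$ and $n$, so its infimum also exceeds $k+\delta$. As $c$ can be arbitrarily small, the second claim follows. □

### A.2. Proof of Theorem 4

*The case $k=1$.* Let $0<p<\varepsilon$ and $0<\zeta<p^2/2$. Take one deterministic item of size $1-\zeta$. Add $n$ independent items that have size $3/4$ with probability $p$, and size zero otherwise.

In the bin of the deterministic item, (12) forces $\gamma-\zeta\le\varepsilon\gamma$. Hence $\gamma\le2\zeta$ and $\varepsilon\gamma\le\zeta$. A bin with two of the random items has $\mathbb E(S_B-1)^+\ge p^2/2>\zeta$, and so violates (12). Thus at least $n$ bins are needed. On the other hand, $\mathrm{OPT}\le1+\lceil n/\lfloor\varepsilon/p\rfloor\rceil$. Letting $n\to\infty$ and then $p\to0$ proves the claim.

*The case $k\ge2$.* Since (12) implies (2), the lower bound follows from Proposition 1. For the upper bound, use the grid of Section 3.3 and put
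$$s=\frac{\ln(d+2)}{k},\qquad\theta_j'=\theta_j+s,\qquad\gamma=\frac1{\max\{1,\theta_J'\}}.$$
Either $J=0$ or $z_J\le(d+1)L/k$, so $\theta_J'\le(d+2)\theta_0'$. Also $\theta_0'\ge1/d$. Hence $1/(d+2)\le\theta_j'\gamma\le1$ for every $j$.

Run Algorithm 1 with the weights $\min_j\Lambda_i(\theta'_j)/(kz_j)$, and put only $k-1$ heavy items in a bin. Such a bin has load at most $k-1\le k-\gamma$, so it satisfies (12). A bin $G$ of class $j$ has $\Lambda_G(\theta_j')\le k\theta_j'-L-\ln(d+2)$. By (10),
$$\mathbb E(S_G-k+\gamma)^+\le\frac{\varepsilon\,e^{\theta_j'\gamma-1}}{(d+2)\theta_j'}\le\varepsilon\gamma.$$

By (5) and (6), the new weights exceed the old ones by a factor of at most
$$1+\frac{e^s-1}{1-e^{-1/d}}=1+O(k^{-1/2}\ln k).$$
Every closed bin has weight above $(k-1)/(k+1)$. The count in the proof of Theorem 1 now gives the stated bound. □
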